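# An Entropy Criterion for Instrumental Variable Off-Policy Evaluation under Persistent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables (IVs) identify the value of a policy from confounded data if hidden variables do not modify the treatment effect, or do not modify compliance. We ask which hidden processes may be allowed to violate these conditions. Among stationary ergodic processes with arbitrary memory, they are exactly those with zero entropy rate. More strongly, the worst-case width of the identified set depends on the hidden process only through its entropy rate $h$. If the system is a confounded Markov decision process given the hidden process, the width is of order $h$, however long the horizon. If the system is partially observable, the width for a deterministic policy is $h^{\log\gamma/\log\delta}$ up to logarithmic factors, where $\delta$ is the instrument strength and $\gamma\ge\sqrt\delta$ is the discount factor. In the Markov case we also construct an estimator from one trajectory of length $T$. Its error is of order $T^{-1/2}+\mathcal L/T$, where $\mathcal L$ is the description length of the hidden path, and this rate is minimax optimal. No proxy, completeness or separation condition is used.

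*Keywords: Instrumental Variables, Off-Policy Evaluation, Persistent Confounding, Entropy Rate, Partial Identification.*

## 1 Introduction

Off-policy evaluation (OPE) uses logged decisions to predict the return of a policy that has not been run. When those decisions depended on unrecorded information, standard OPE methods are biased. Xu et al. (2022) showed how a randomized instrument removes this bias over an infinite horizon. Their main theory requires a confounder that is redrawn at every step and does not modify the effect of the action.

Their advertising example shows why one would like to drop both requirements. A firm randomizes whether to bid, and its competitors' strategies determine whether its ad is shown. Those strategies follow campaigns, budgets and calendars. They persist, and they change both the chance of winning an auction and the benefit of winning it. Xu et al. recognize the problem of persistence and respond with higher-order and partially observable models. This leaves a basic question open: *which hidden processes can an instrument tolerate?*

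We answer it for stationary processes that evolve independently of the agent. We add to the usual IV models a hidden *regime*, which may alter actions, compliance, rewards and transitions in any way. Our contributions are as follows.

**Firstly**, we give a necessary and sufficient condition. The value is identified in all systems driven by a given ergodic process if and only if that process has zero entropy rate. Moreover, any two such processes with the same entropy rate cause exactly the same worst-case ambiguity. Memory length, mixing time and the number of hidden states play no further role.

**Secondly**, we determine the price of positive entropy. It is linear in a Markov decision process with unmeasured confounders (MDPUC). In a partially observable MDP (POMDP) it follows a power law, and we find the exact exponent for long horizons. As the horizon grows, this becomes a zero–one law: zero entropy gives point identification, and any positive entropy gives trivial worst-case bounds.

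**Finally**, we construct an estimator for the MDPUC and prove a matching lower bound. If the regime path can be described in $o(\sqrt T)$ bits, the estimator is first-order equivalent to an oracle that knows the path.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat identification and estimation. Section 6 covers POMDPs and model selection, and Section 7 lists open problems. All proofs are in the Supplementary Material.

## 2 Related Works

### 2.1 Off-policy Evaluation with Instruments

Wang and Tchetgen Tchetgen (2018) identify a single-stage effect when the confounder does not modify the effect, or does not modify compliance. Xu et al. (2022) carry the first condition to MDPUCs; see also Liao et al. (2021) and Fu et al. (2022). Michael et al. (2020) carry the second to longitudinal data with persistent confounders, and give a partial converse for weighting estimators.

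With a constant regime, our two model classes are stationary, finite-state versions of the models of Xu et al. and Michael et al. We use the augmentation term of the former and the product weights of the latter.

### 2.2 Unmeasured Confounding

Sensitivity analysis over long horizons mostly assumes memoryless confounders (Kallus and Zhou, 2020; Bruns-Smith, 2021). Kausik et al. (2022) show that such methods can fail under memory. They obtain consistency for a confounder that is fixed along each trajectory, by clustering under a separation condition. Schur and Peters (2024) estimate a linear effect when the confounder is spectrally sparse.

Jiang et al. (2023) bound a single-stage effect using the entropy of the confounder. Their bounds collapse as its marginal entropy tends to zero. In our setting the marginal entropy can be arbitrarily large.

Our tools from ergodic and information theory are classical. The separation of zero-entropy signals from noise goes back to Furstenberg (1967), and our Lemma 2 is a standard information-rate inequality (see Pinsker, 1964). Theorem 1 uses the factor theorem of Sinai (1964). Our nuisance fit and complexity measure follow Barron and Cover (1991).

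### 2.3 POMDPs

Proximal methods handle persistent confounders through proxies and rank or completeness conditions (Tennenholtz et al., 2020; Shi et al., 2022). The POMDP extension of Xu et al. (2022) also assumes an invertibility condition. We assume none of these.

Hu and Wager (2023) find power-law estimation rates in unconfounded POMDPs by balancing overlap against mixing. Our exponent comes from a similar balance, but describes ambiguity that remains with infinite data.

## 3 Preliminaries

Fix a finite state space $\mathcal S$ with $|\mathcal S|\ge2$, a target policy $\pi(a|s)$, and constants $\gamma,\delta\in(0,1)$ and $0<\kappa\le1/(4|\mathcal S|)$. At time $t$ we observe a state $S_t$ and a binary instrument $Z_t$, action $A_t$ and reward $R_t$. A reward in $[0,1]$ can be replaced by a Bernoulli draw with that mean.

Two variables are hidden. The confounder $U_t$ lies in $[0,1]$, which can encode any standard Borel variable. The regime $X_t$ lies in a finite set of any size.

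A *model* is a stationary process $(X_t,S_t,U_t,Z_t,A_t,R_t)_{t\in\mathbb Z}$ in which, given the whole path $X$ and all earlier variables,

$$
\begin{gathered}
Z_t\sim\mathrm{Ber}(1/2),\qquad A_t\sim\mathrm{Ber}\{p(Z_t,S_t,U_t,X_t)\},\\
(R_t,S_{t+1},U_{t+1})\sim P(\cdot\mid S_t,U_t,A_t,X_t).
\end{gathered}\tag{1}
$$

Thus the instrument is randomized and acts only through the action, and actions do not affect the regime. Write $O_t=(Z_t,A_t,R_t,S_{t+1})$. Two models are *equivalent* if $(O_t)_{t\in\mathbb Z}$ has the same law in both.

Let $\mathbb E^\pi$ denote expectation when actions are drawn from $\pi(\cdot|S_t)$ from time $0$ onward. The estimand is the normalized value

$$
\eta^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi R_t\in[0,1].
$$

We write $H$ and $I$ for Shannon entropy and mutual information, in nats. The entropy rate of $X$ is $h(X)=\lim_n H(X_{1:n})/n$. It vanishes for time-invariant regimes, periodic regimes and finite codings of irrational rotations. It is small for regimes that rarely depart from such a pattern.

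Throughout, $C$ denotes a positive constant that depends only on $(\kappa,\delta)$ and may change between occurrences. In particular, it does not depend on $\gamma$ or on the number of regimes.

## 4 Identification

**Assumption 1. (Coverage)** The kernel $P$ gives each value of $S_{t+1}$ probability at least $\kappa$.

**Assumption 2. (MDPUC given the regime)**

(a) Under $P$, $U_{t+1}$ is uniform and independent of $(R_t,S_{t+1})$.

(b) The change in $\mathbb E(R_t|s,u,a,x)$ from $a=0$ to $a=1$ does not depend on $u$. The same holds for each $\mathbb P(S_{t+1}=s'|s,u,a,x)$.

(c) $\int_0^1\{p(1,s,u,x)-p(0,s,u,x)\}\,du\ge\delta$.

**Assumption 3. (Compliance determined by state and regime)** For some function $d$, we have $p(1,s,u,x)-p(0,s,u,x)=d(s,x)\ge\delta$.

Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2. Let $\mathcal P$ be the class satisfying Assumptions 1 and 3. With states coded as indicator vectors, Assumption 2(b) is the no-interaction condition of Xu et al., imposed on $U_t$ but not on $X_t$. In $\mathcal P$, the confounder $U_t$ is an arbitrary latent state: it may persist, respond to actions and modify their effects. Neither class limits the entropy of $U_t$.

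For $\mathcal C\in\{\mathcal M,\mathcal P\}$, an analyst who knows only that $h(X)\le h$ faces the worst-case ambiguity

$$
w_{\mathcal C}(h)=\sup\big\{|\eta^\pi(M)-\eta^\pi(M')|:\ M,M'\in\mathcal C\text{ equivalent, both with }h(X)\le h\big\}.
$$

A better informed analyst might know the full law of the hidden process. Call a stationary ergodic process $\Xi$ with a finite alphabet a *source*. A model is *driven by* $\Xi$ if $X_t=\varphi(\Xi_t,\Xi_{t-1},\dots)$ for some measurable $\varphi$. Let $W_{\mathcal C}(\Xi)$ be the same supremum, taken over equivalent pairs in $\mathcal C$ that are both driven by $\Xi$.

**Theorem 1. (Entropy determines identifiability)** *For every policy $\pi$ and each $\mathcal C\in\{\mathcal M,\mathcal P\}$:*

*(a) the function $w_{\mathcal C}$ is nondecreasing and concave, and every source $\Xi$ satisfies*

$$
W_{\mathcal C}(\Xi)=w_{\mathcal C}\big(h(\Xi)\big);
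$$

*(b) $\eta^\pi$ is identified among the models in $\mathcal C$ driven by $\Xi$ if and only if $h(\Xi)=0$.*

**Remark 1.** In the worst case, knowing the law of the source is no more useful than knowing its entropy rate. Among sources with a given marginal law, the independent one has the most entropy. Serial dependence in the source therefore never increases the ambiguity.

**Remark 2.** For part (a), we cut two equivalent models into long blocks. Sinai's theorem extracts independent regime blocks from any source with enough entropy, and a queue plays them back. Equivalence is preserved exactly, and the gap in value is preserved in the limit. Section A gives the details.

**Theorem 2. (Linear price of entropy in MDPUCs)** *For every $\pi$, $\gamma$ and $h\ge0$,*

$$
C^{-1}\gamma\min(h,1)\le w_{\mathcal M}(h)\le C\min(h,1).
$$

*The lower bound also holds for $w_{\mathcal P}(h)$.*

**Remark 3.** The entropy rate can thus serve as a sensitivity parameter that is stable as $\gamma\to1$. The lower bounds are worst cases over observed laws. Particular models with positive entropy may still be identified from further structure, such as proxies.

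## 5 Estimation

This section concerns $\mathcal M$. We observe one trajectory $S_0,O_0,\dots,O_{T-1}$, and condition on $S_0=s_0$ and on the regime path. The path can be any sequence; stationarity is not needed.

### 5.1 Direct Method Representation

Each regime determines a table $\theta(o|s)$, the law of $O_t$ given $S_t=s$. Let $\Theta$ be the set of all tables allowed by Assumptions 1 and 2, with Euclidean norm $\|\cdot\|$. Write $b_\theta(s'|s)$ for the observed state transition matrix, and $p_{\theta,z}(s)=\mathbb P_\theta(A=1|s,z)$. The weights of Xu et al. are

$$
c_\theta(1|s)=1-c_\theta(0|s)=\frac{\pi(1|s)-p_{\theta,0}(s)}{p_{\theta,1}(s)-p_{\theta,0}(s)}.
$$

For $Y=\beta R+v(S')$, where $S'$ is the next state, define

$$
\mathcal K_\theta Y(s)=\sum_zc_\theta(z|s)\mathbb E_\theta(Y|s,z),\qquad
\Delta_\theta Y(s)=\frac{\mathbb E_\theta(Y|s,1)-\mathbb E_\theta(Y|s,0)}{p_{\theta,1}(s)-p_{\theta,0}(s)}.
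$$

These definitions give

$$
\mathbb E_\theta(Y|s,z)=\mathcal K_\theta Y(s)+\{p_{\theta,z}(s)-\pi(1|s)\}\Delta_\theta Y(s).\tag{2}
$$

By Assumption 2, $\mathbb E_\theta(Y|s,z)$ is the mean of $Y$ under action $0$ plus $p_{\theta,z}(s)$ times the effect of the action. Hence $\mathcal K_\theta Y(s)$ is the mean of $Y$ under $\pi$. In particular, $K_\theta(s'|s)=\mathcal K_\theta\mathbf 1\{S'=s'\}(s)$ is the transition matrix under $\pi$, and its entries are at least $\kappa$.

For a sequence $\vartheta\in\Theta^T$, set $V_T=0$, let $\mu_0$ be the point mass at $s_0$, and put $\nu_0=(1-\gamma)\mu_0$. Define

$$
\begin{aligned}
Y_t&=R+\gamma V_{t+1}(S'),& V_t&=\mathcal K_{\vartheta_t}Y_t,\\
\mu_{t+1}&=\mu_tb_{\vartheta_t},&\nu_{t+1}&=(1-\gamma)\mu_{t+1}+\gamma\nu_tK_{\vartheta_t}.
\end{aligned}
$$

Let $\omega_t=\nu_t/\mu_t$, with $\omega_0\equiv1-\gamma$. A superscript indicates the sequence when needed. For the true sequence $\theta$, the target is

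$$
\eta_T=\frac{1-\gamma}{T}\sum_{t<T}\mu^\theta_tV^\theta_t.
$$

This is the value of switching to $\pi$ at a uniformly chosen date, with rewards counted until time $T$.

### 5.2 Our Proposal

For a candidate $\vartheta$, let $\widehat\eta(\vartheta)=T^{-1}\sum_t\phi_t^\vartheta(S_t,O_t)$, where

$$
\begin{aligned}
\phi_t(s,o)&=(1-\gamma)V_t(s)+\omega_t(s)\psi_t(s,o),\\
\psi_t(s,o)&=2c_{\vartheta_t}(z|s)\big[Y_t-V_t(s)-\{a-\pi(1|s)\}\Delta_{\vartheta_t}Y_t(s)\big].
\end{aligned}
$$

This is a time-varying form of the doubly robust estimator of Xu et al. Its nuisance functions are unknown and may change at every step, so we fit them by compression.

A *dictionary* is a countable set $\mathcal D\subset\Theta^T$ with code lengths satisfying $\sum_{\vartheta\in\mathcal D}e^{-\ell(\vartheta)}\le1$. With $\mathbf e_o$ the indicator vector of $o$, define

$$
\mathrm{RSS}(\vartheta)=\sum_t\|\vartheta_t(\cdot|S_t)-\mathbf e_{O_t}\|^2,\qquad
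\widehat\vartheta\in\arg\min_{\vartheta\in\mathcal D}\{\mathrm{RSS}(\vartheta)+\lambda\ell(\vartheta)\}.
$$

The constant $\lambda$ depends only on $\kappa$ and is fixed in Section C. Our estimator is $\widehat\eta=\widehat\eta(\widehat\vartheta)$. Its error is governed by the description length

$$
\mathcal L(\theta)=\min_{\vartheta\in\mathcal D}\Big\{\ell(\vartheta)+\sum_t\|\vartheta_t-\theta_t\|^2\Big\}.
$$

**Theorem 3. (Minimax estimation)**

*(a) For every dictionary, every $\theta\in\Theta^T$ and every $x\ge1$, with probability at least $1-6e^{-x}$,*

$$
|\widehat\eta-\widehat\eta(\theta)|\le C\,\frac{\mathcal L(\theta)+x}{T},\qquad|\widehat\eta(\theta)-\eta_T|\le C\sqrt{\frac xT}.
$$

*Consequently $\mathbb E|\widehat\eta-\eta_T|\le C\{T^{-1/2}+\mathcal L(\theta)/T\}$.*

*(b) Let $T\ge1/(1-\gamma)$ and $2\le\ell_0\le T$. There are an initial state and a set of at most $e^{\ell_0}$ sequences in $\Theta^T$ on which every estimator of $\eta_T$ has worst-case mean absolute error at least $C^{-1}\gamma(T^{-1/2}+\ell_0/T)$.*

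Using the set in (b) as the dictionary, with $\ell\equiv\ell_0$, shows that the two rates match.

**Corollary 1.** *There are dictionaries, depending only on $(T,\mathcal S,\kappa,\delta)$, such that*

$$
\limsup_{T\to\infty}\mathbb E|\widehat\eta-\eta^\pi|\le C\,h(X)
$$

*for every model in $\mathcal M$ with an ergodic regime. In particular, one estimator is consistent for all such models with zero entropy rate.*

**Remark 4.** Take the piecewise constant sequences with values in a $T^{-1/2}$-net of $\Theta$, and charge $C\log T$ per piece. A path with $k$ changes then has $\mathcal L\le C(k+1)\log T$. The root-$T$ rate therefore survives $o(\sqrt T/\log T)$ changes of unknown size at unknown times. The regimes need not be separated, and they need not recur.

## 6 Extensions to Non-Markov Settings

### 6.1 Partially Observable MDP

In $\mathcal P$, the observed state need not be Markov even given the regime. Let $\mathcal G=\sigma(O_t:t<0)$ be the observed past, which includes $S_0$. Define

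$$
\begin{gathered}
J_j=(2Z_j-1)(2A_j-1),\qquad\widehat d_j(s)=\mathbb E(J_j\mid\mathcal G,S_j=s),\\
m_t=\mathbb E\bigg[R_t\prod_{j=0}^t\frac{2J_j\,\pi(A_j|S_j)}{\widehat d_j(S_j)}\bigg].
\end{gathered}
$$

These quantities depend only on the observed law. The weights are those of Michael et al., with compliance replaced by its forecast from the observed past.

**Theorem 4. (Price of entropy in POMDPs)** *Let $\alpha=\log\gamma/\log\delta$.*

*(a) Every model in $\mathcal P$ with $h(X)=0$ satisfies $\eta^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tm_t$.*

*(b) Let $\pi$ be deterministic and $\gamma\ge\sqrt\delta$. There is $h_0>0$, depending only on $\delta$, such that for $0<h\le h_0$,*

$$
\frac14\Big\{\frac{h}{2\log(1/h)}\Big\}^{\alpha}\le w_{\mathcal P}(h)\le C\big\{h\log^3(1/h)\big\}^{\alpha}.
$$

*The upper bound holds for every $\pi$, and the lower bound holds for every $\gamma$.*

*(c) For deterministic $\pi$ and every $h>0$, $\lim_{\gamma\to1}w_{\mathcal P}(h)=1$.*

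**Remark 5.** The lower bound comes from rare bursts of perfect compliance. A run of $L$ compliant actions is $\delta^{-L}$ times more likely during a burst. Bursts of frequency $\delta^L$ therefore account for a large share of the logged runs of that length, while adding almost no entropy. Comparison with Theorem 2 shows that a Markov state removes a curse of horizon from identification itself.

### 6.2 Model Selection

Xu et al. note that memorylessness cannot be tested directly, and they choose a model by testing whether the observed data are Markov. The example in Section B shows what such a test can miss.

In that example the regime is the only confounder. It modifies no effect of the action on the reward or on the next state, and each of its random draws lasts two steps. The observed process has exactly the law of an unconfounded MDP, yet the value differs from the value in that MDP by order $h$. No test distinguishes the two models. An entropy bound, like memorylessness, must therefore come from subject knowledge.

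## 7 Future Work

We have shown that the entropy rate of a hidden process determines how much it can obstruct IV-based policy evaluation. Three questions remain open. The first is the exponent of $w_{\mathcal P}$ for short horizons, $\gamma<\sqrt\delta$, together with the logarithmic gap in Theorem 4. The second is whether the linear law extends to continuous states and weaker coverage. The third concerns regimes that react to the agent, as strategic competitors would.

---

# SUPPLEMENTARY MATERIAL

Theorems 3(a) and 4 are proved directly. Theorem 2 uses Theorem 3(a), and Theorem 1 uses Theorems 2 and 4. Theorem 3(b) reuses the example in Section B.

## A Proof of Theorem 1

We use the following one-sided factor theorem.

**Sinai's theorem** (Sinai, 1964; Ornstein and Weiss, 1975). *Let $\Xi$ be a source and $\mathbf p$ a finite probability vector with $H(\mathbf p)<h(\Xi)$. There is a measurable $\varphi$ such that the variables $\varphi(\Xi_t,\Xi_{t-1},\dots)$ are i.i.d. with law $\mathbf p$.*

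**Step 1. Reduction.** We drop the subscript $\mathcal C$. Monotonicity of $w$ is immediate. A stationary coding cannot increase the entropy rate, so $W(\Xi)\le w(h(\Xi))$. Theorems 2 and 4(a) give $w(0)=0$ and $w(h)>0$ for $h>0$.

It remains to prove that

$$
W(\Xi)\ge\lambda_1w(h_1)+\lambda_2w(h_2)\tag{3}
$$

whenever $h(\Xi)>0$, $(\lambda_1,\lambda_2)$ is a probability vector and $\lambda_1h_1+\lambda_2h_2\le h(\Xi)$. Taking $\lambda_1=1$ then gives the identity in (a), and hence (b). Concavity follows because every positive number is the entropy rate of some source.

For $i=1,2$, take equivalent models $M_i,M_i'\in\mathcal C$ whose regimes have entropy rate at most $h_i$. Order each pair so that $\eta^\pi(M_i)\ge\eta^\pi(M_i')$. Fix $\varrho\in(0,1)$ and put $q=\varrho/(n+1)$, where $n$ will be large.

**Step 2. A stream of blocks.** Let $\xi_t$ be i.i.d. With probability $1-q$, $\xi_t$ is blank. Otherwise it is a *job*, consisting of a type $i$ drawn with probability $\lambda_i$ and a block $x_{0:n-1}$ drawn from the regime law of $M_i$. As $n\to\infty$,

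$$
H(\xi_0)=H(q,1-q)+q\Big\{H(\lambda_1,\lambda_2)+\sum_i\lambda_iH_{M_i}(X_{0:n-1})\Big\}
$$

converges to a limit of at most $\varrho h(\Xi)<h(\Xi)$. For large $n$, Sinai's theorem therefore realizes $\xi_t$ as a function of $(\Xi_t,\Xi_{t-1},\dots)$.

Serve the jobs in order of arrival. Each takes $n+1$ steps, which we call phases $-1,0,\dots,n-1$. As in Loynes (1962), define the unfinished work just before time $t$ by

$$
\sup_{k\ge0}\big\{(n+1)\cdot\#(\text{arrivals in }[t-k,t-1])-k\big\}.
$$

Since $q(n+1)<1$, the law of large numbers shows that this is finite and equals zero at infinitely many past times. The job in service and its phase are thus stationary functions of $(\xi_t,\xi_{t-1},\dots)$.

Take this pair, or the symbol "idle", as the new regime. Every job passes through every phase once, so each phase has probability $q$. Given the schedule, the contents of the jobs are i.i.d.

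**Step 3. The new model.** Define $\widetilde M$ as follows.

- At an idle step, $A=Z$, $R=0$, and the next $(S,U)$ is uniform.
- At phase $-1$, $A=Z$ and $R=0$. The next $(S,U)$ is drawn from the law of $(S_0,U_0)$ given $X_{0:n-1}=x_{0:n-1}$ in $M_i$.
- At phase $j\ge0$, use the kernels of $M_i$ with regime $x_j$.

The first two kinds of step erase the past, so a stationary version exists. They have compliance one and no action effect. They satisfy Assumption 1, because $\mathbb P(S_0=s|X)\ge\kappa$ in $M_i$. If $\mathcal C=\mathcal M$, they also draw an independent uniform $U$. Hence $\widetilde M$ belongs to $\mathcal C$ and is driven by $\Xi$.

Construct $\widetilde M'$ from $M_1',M_2'$ in the same way, with the same $n$ and $q$.

**Step 4. Equivalence.** The schedule and the job types have the same law in both constructions. Given them, the observed process is a concatenation of independent pieces. Idle pieces have a fixed law. A job of type $i$ produces a fair $Z$, then $A=Z$ and $R=0$, and then an independent copy of $(S_0,O_{0:n-1})$ from $M_i$. This law is the same for $M_i'$. Thus $\widetilde M$ and $\widetilde M'$ are equivalent.

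**Step 5. Values.** Suppose time $0$ is at phase $j\ge0$ of a job of type $i$. By stationarity of $M_i$, the first $n-j$ rewards under $\pi$ have the same means as in $M_i$. The conditional value is therefore within $\gamma^{n-j}$ of $\eta^\pi(M_i)$.

Phase $-1$ has probability $q$. If time $0$ is idle, then $R_t=0$ unless a job arrives by time $t$, which has probability at most $tq$. Consequently

$$
\Big|\eta^\pi(\widetilde M)-qn\sum_i\lambda_i\eta^\pi(M_i)\Big|\le\frac{3q}{1-\gamma},
$$

and the same holds with primes. Let $n\to\infty$ and then $\varrho\to1$. Taking suprema over the two pairs proves (3). ∎

## B Proof of Theorem 2

**Step 1. Upper bound.** Let $M,M'\in\mathcal M$ be equivalent, with entropy rates at most $h$. Let $\Pi$ and $\Pi'$ be the laws of their table sequences in $\Theta^T$. Use the union of the supports as the dictionary, with $\ell=-\log\{(\Pi+\Pi')/2\}$. In either model,

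$$
\mathbb E\mathcal L(\theta)\le\log2+H(X_{0:T-1}).
$$

By stationarity, $|\mathbb E\eta_T-\eta^\pi|\le T^{-1}\sum_{t<T}\gamma^{T-t}\to0$. Theorem 3(a), applied given $(X,S_0)$, now yields

$$
\limsup_{T\to\infty}|\mathbb E\widehat\eta-\eta^\pi|\le Ch
$$

in both models. Since $\mathbb E\widehat\eta$ is the same in both, $w_{\mathcal M}(h)\le Ch$. Also $w_{\mathcal M}\le1$.

**Step 2. An invisible perturbation.** Replacing $(Z,A)$ by $(1-Z,1-A)$ preserves both classes. We may therefore assume $\max_s\pi(1|s)\ge1/2$.

Fix a state $s^*$. For parameters $(D,Q)$, consider the step

$$
\mathbb P(A=1|Z)=ZD,\qquad\mathbb P(S'=s^*|A)=Q+A/4,
$$

with the remaining probability spread evenly over the other states. The reward is an independent fair coin, and $U$ plays no role. The *base model* uses $D=(1+\delta)/2$ and $Q=3/8$ at every step.

A *perturbed pair* of steps is defined as follows. The first step uses independent uniform draws $D\in\{\delta,1\}$ and $Q\in\{1/4,1/2\}$. Put $F=f(D)g(Q)$, where

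$$
f(\delta)=1,\quad f(1)=-\delta,\qquad g(1/4)=1,\quad g(1/2)=-1/2.
$$

The second step is a base step, except that its reward has mean $(1+F\,\mathbf 1\{S=s^*\})/2$. We have

$$
\mathbb E\{f(D)D\}=\mathbb E\{g(Q)Q\}=0,\qquad\mathbb EF=(1-\delta)/8.
$$

Averaged over $(D,Q)$, the first step has the base law. Moreover, for both values of $z$,

$$
\mathbb E\{F\,zD\,(Q+1/4)\}=0,\qquad\mathbb E\{F\,(1-zD)\,Q\}=0.
$$

So $F$ has mean zero given any first-step observation that ends in $s^*$. The observed law of a perturbed pair is therefore that of two base steps.

If $\pi$ chooses the first action, the mean of the second reward exceeds $1/2$ by

$$
\tfrac12\,\mathbb E\big[F\{Q+\pi(1|S)/4\}\big]=\frac{1-\delta}{64}\,\mathbb E\pi(1|S)\ge\frac{\kappa(1-\delta)}{128}.\tag{4}
$$

Here $S$ is the state at the first step, which is independent of $(D,Q)$. In every other case the mean reward is $1/2$.

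**Step 3. Lower bound.** Start an independent perturbed pair every $m\ge2$ steps, with a uniformly random offset, and use base steps elsewhere. The regime records the position in the cycle and the current $(D,Q)$. Its entropy rate is $(\log4)/m$.

By Assumption 1 the state chain forgets its initial condition, so the model has a unique stationary version. This model and the base model lie in $\mathcal M\cap\mathcal P$, and they are equivalent by Step 2.

Each time $t\ge1$ ends a perturbed pair with probability $1/m$. By (4), the values differ by at least $\gamma\kappa(1-\delta)/(128m)$. For $h>0$, take

$$
m=\max\{2,\lceil(\log4)/h\rceil\}\le3/\min(h,1).
$$

This proves the lower bound for both classes. ∎

## C Proof of Theorem 3 and Corollary 1

Write $\mathrm{osc}(v)=\max v-\min v$. A stochastic matrix with entries at least $\kappa$ contracts oscillations by the factor $1-\kappa$. It contracts the $\ell_1$ norm of a signed measure of total mass zero by the same factor.

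**Lemma 1.** *Let $G=\sum_tG_t(S_t,O_t)$, where the functions $G_t$ are deterministic. With probability at least $1-2e^{-x}$,*

$$
|G-\mathbb EG|\le C\Big(x\sum_t\|G_t\|_\infty^2\Big)^{1/2}.
$$

*The constant depends only on $\kappa$.*

*Proof.* For $k\ge1$, the function $s\mapsto\mathbb E(G_{t+k}|S_{t+1}=s)$ has oscillation at most $2(1-\kappa)^{k-1}\|G_{t+k}\|_\infty$. Revealing $O_t$ thus moves the Doob martingale of $G$ by at most

$$
2\|G_t\|_\infty+2\sum_{k\ge1}(1-\kappa)^{k-1}\|G_{t+k}\|_\infty.
$$

Apply Young's convolution inequality and then Azuma's inequality. ∎

Fix $\vartheta\in\Theta^T$. Put $\epsilon_t=\|\vartheta_t-\theta_t\|$ and $\mathcal E(\vartheta)^2=\sum_t\epsilon_t^2$. Quantities without a superscript refer to $\theta$.

**Step 1. Stability.** Contraction gives $\mathrm{osc}(V_t^\vartheta)\le1/\kappa$. Also $0\le(1-\gamma)V_t^\vartheta\le1$ and $0\le\omega_t^\vartheta\le1/\kappa$.

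All denominators in $c$, $\mathcal K$ and $\Delta$ are at least $\delta$, so these maps are bounded and Lipschitz in the table. Adding a constant to $V_{t+1}^\vartheta$ changes neither $\psi_t^\vartheta$ nor

$$
g_t:=(\mathcal K_{\theta_t}-\mathcal K_{\vartheta_t})Y_t^\vartheta.
$$

Hence $\|\phi_t^\vartheta\|_\infty\le C$, $\|g_t\|_\infty\le C\epsilon_t$, and

$$
\|\psi_t-\psi_t^\vartheta\|_\infty\le C\{\epsilon_t+\mathrm{osc}(V_{t+1}-V_{t+1}^\vartheta)\}.
$$

The definition of $V_t$ gives

$$
V_t-V_t^\vartheta=g_t+\gamma K_{\theta_t}(V_{t+1}-V_{t+1}^\vartheta).\tag{5}
$$

The measures $\nu_t$ and $\nu_t^\vartheta$ have equal mass. We therefore obtain

$$
\begin{aligned}
\mathrm{osc}(V_t-V_t^\vartheta)&\le C\epsilon_t+(1-\kappa)\,\mathrm{osc}(V_{t+1}-V_{t+1}^\vartheta),\\
\|V_t-V_t^\vartheta\|_\infty&\le C\epsilon_t+\gamma\|V_{t+1}-V_{t+1}^\vartheta\|_\infty,\\
\|\mu_{t+1}-\mu_{t+1}^\vartheta\|_1&\le C\epsilon_t+(1-\kappa)\|\mu_t-\mu_t^\vartheta\|_1,\\
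\|\nu_{t+1}-\nu_{t+1}^\vartheta\|_1&\le C\epsilon_t+\|\mu_{t+1}-\mu_{t+1}^\vartheta\|_1+(1-\kappa)\|\nu_t-\nu_t^\vartheta\|_1.
\end{aligned}
$$

Iterate each recursion and apply Young's inequality. The second costs a factor $(1-\gamma)^{-1}$, which cancels the factor $1-\gamma$ in $\phi_t$. Since $\mu_t,\mu_t^\vartheta\ge\kappa$ for $t\ge1$,

$$
\sum_t\|\omega_t^\vartheta-\omega_t\|_\infty^2+\sum_t\|\phi_t^\vartheta-\phi_t\|_\infty^2\le C\mathcal E(\vartheta)^2.\tag{6}
$$

**Step 2. Second-order bias.** The weights satisfy $\sum_zc_{\vartheta_t}(z|s)=1$ and $\sum_zc_{\vartheta_t}(z|s)p_{\vartheta_t,z}(s)=\pi(1|s)$. By (2), $\mathbb E(\psi_t^\vartheta|S_t=s)=g_t(s)+e_t(s)$, where

$$
e_t(s)=(\Delta_{\theta_t}-\Delta_{\vartheta_t})Y_t^\vartheta(s)\sum_zc_{\vartheta_t}(z|s)\{p_{\theta_t,z}(s)-p_{\vartheta_t,z}(s)\}.
$$

Thus $\|e_t\|_\infty\le C\epsilon_t^2$. Iterating (5) gives

$$
(1-\gamma)\sum_t\mu_t(V_t-V_t^\vartheta)=\sum_t\nu_tg_t=\sum_t\mu_t(\omega_tg_t).
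$$

By (6) and the Cauchy–Schwarz inequality,

$$
T|\mathbb E\widehat\eta(\vartheta)-\eta_T|=\Big|\sum_t\mu_t\{(\omega_t^\vartheta-\omega_t)g_t+\omega_t^\vartheta e_t\}\Big|\le C\mathcal E(\vartheta)^2.\tag{7}
$$

In particular, $\widehat\eta(\theta)$ is unbiased.

**Step 3. The fit.** The $t$th term of $\mathrm{RSS}(\vartheta)-\mathrm{RSS}(\theta)$ is at most $3\epsilon_t$ in absolute value. Its mean is

$$
\sum_s\mu_t(s)\|\vartheta_t(\cdot|s)-\theta_t(\cdot|s)\|^2.
$$

Since $\mu_t\ge\kappa$ for $t\ge1$ and $\kappa\epsilon_0^2\le2$, the sum of these means lies between $\kappa\mathcal E(\vartheta)^2-2$ and $\mathcal E(\vartheta)^2$.

Apply Lemma 1 at level $x+\ell(\vartheta)$, take a union bound, and use the inequality $2ab\le a^2+b^2$. For some $C_0$ depending only on $\kappa$, with probability at least $1-2e^{-x}$, every $\vartheta\in\mathcal D$ satisfies

$$
\tfrac\kappa2\mathcal E(\vartheta)^2-2-C_0\{\ell(\vartheta)+x\}\le\mathrm{RSS}(\vartheta)-\mathrm{RSS}(\theta)\le2\mathcal E(\vartheta)^2+C_0\{\ell(\vartheta)+x\}.
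$$

Set $\lambda=2C_0$. The minimizers in Section 5.2 exist because the sublevel sets of $\ell$ are finite. Comparing $\widehat\vartheta$ with the minimizer in $\mathcal L(\theta)$ gives

$$
\mathcal E(\widehat\vartheta)^2+\ell(\widehat\vartheta)\le C\{\mathcal L(\theta)+x\}.\tag{8}
$$

**Step 4. Part (a).** Combine (6), (7), Lemma 1 and another union bound. With probability at least $1-2e^{-x}$, every $\vartheta\in\mathcal D$ satisfies

$$
T|\widehat\eta(\vartheta)-\widehat\eta(\theta)|\le C\mathcal E(\vartheta)^2+C\mathcal E(\vartheta)\sqrt{\ell(\vartheta)+x}.
$$

With (8), this gives the first claim. Lemma 1 applied to $\phi_t^\theta$ gives the second. Integrating the tails gives the bound in expectation.

**Step 5. Part (b).** Use the construction of Section B, and choose $s_0$ with $\pi(1|s_0)\ge1/2$. Let $k=\lfloor\ell_0/2\rfloor$. Consider the following sequences:

- the base sequence;
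- the $4^k$ sequences that replace its last $2k$ steps by perturbed pairs;
- the base sequence with every mean reward raised by $1/(4\sqrt T)$.

There are $4^k+2\le e^{\ell_0}$ of them.

The uniform mixture of the perturbed sequences has the same data law as the base sequence. By (4), a pair ending at time $j$ raises the mixture mean of $\eta_T$ by at least $\gamma(1-\gamma^j)/(CT)$. At least half of the pairs have $j\ge T/2$, and for these $1-\gamma^j\ge1-e^{-1/2}$. The triangle inequality then gives a worst-case error of at least $\gamma\ell_0/(CT)$.

The raised and base sequences have Kullback–Leibler divergence at most $1/4$, and hence total variation distance below $1/2$. Their targets differ by at least $1/(C\sqrt T)$. Le Cam's two-point bound gives the other term. ∎

**Proof of Corollary 1.** Take a $T^{-1/2}$-net $\Theta_T\subset\Theta$ with $\log|\Theta_T|\le C\log(2T)$.

For an alphabet of size $k$, consider the laws that concatenate i.i.d. blocks of some length $m$ with strictly positive rational block probabilities. Let $\Pi_k$ be a mixture that gives positive weight to each of these countably many laws. Comparing $\Pi_k$ with its components shows that every stationary $X$ on this alphabet satisfies

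$$
\limsup_{T\to\infty}T^{-1}\,\mathbb E\{-\log\Pi_k(X_{0:T-1})\}\le\inf_mH(X_{1:m})/m=h(X).
$$

Describe a sequence by $k$, a list of $k$ tables from $\Theta_T$, and a label path $x_{0:T-1}$. Give this description the length

$$
k\log(2|\Theta_T|)-\log\Pi_k(x_{0:T-1}),
$$

and let $\ell$ be the length of the shortest description. This defines a dictionary with $\limsup_T\mathbb E\mathcal L(\theta)/T\le h(X)$.

Finally, let $F_t$ be the value of switching to $\pi$ at time $t$, given $X$. It is a bounded stationary function of $X$ with mean $\eta^\pi$, and

$$
|(1-\gamma)\mu_tV_t-F_t|\le(1-\kappa)^t+\gamma^{T-t}.
$$

The ergodic theorem gives $\eta_T\to\eta^\pi$ in $L_1$. The claim follows from Theorem 3(a). ∎

## D Proof of Theorem 4

### D.1 Upper Bounds

**Lemma 2.** *In every model, $I(X_j;O_{0:j}\mid\mathcal G)\le(j+1)h(X)$ for $j\ge0$.*

*Proof.* By stationarity,

$$
H(X_{-n:j}\mid\mathcal G,O_{0:j})=H(X_{-n-j-1:-1}\mid\mathcal G)\ge H(X_{-n:-1}\mid\mathcal G).
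$$

It follows that

$$
\begin{aligned}
I(X_j;O_{0:j}\mid\mathcal G)&\le I(X_{-n:j};O_{0:j}\mid\mathcal G)\\
&\le H(X_{-n:j}\mid\mathcal G)-H(X_{-n:-1}\mid\mathcal G)\le H(X_{0:j}\mid X_{-n:-1}).
\end{aligned}
$$

The last term tends to $(j+1)h(X)$ as $n\to\infty$. ∎

Fix a model in $\mathcal P$ with $h(X)\le h$.

**Step 1. Forecasting compliance.** We have $\mathbb E(J_j|\mathcal G,S_j,X_j)=d(S_j,X_j)$, so $\widehat d_j\in[\delta,1]$. Since $J_j=\pm1$, Pinsker's inequality and Lemma 2 give

$$
\mathbb E\{d(S_j,X_j)-\widehat d_j(S_j)\}^2\le2I(X_j;J_j\mid\mathcal G,S_j)\le2(j+1)h.
$$

Put $e_0=|d(S_0,X_0)-\widehat d_0(S_0)|$. For $j\ge1$, put $e_j=\max_s|d(s,X_j)-\widehat d_j(s)|$. Assumption 1 gives $\mathbb P(S_j=s|\mathcal G,X)\ge\kappa$ for $j\ge1$, so $\mathbb Ee_j^2\le2(j+1)h/\kappa$. By Minkowski's inequality, $E_t=\delta^{-1}\sum_{j=0}^te_j$ satisfies

$$
\mathbb EE_t^2\le C(t+1)^3h.\tag{9}
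$$

The variable $E_t$ is a function of $X$ and the observed past, so its law is unchanged under $\pi$.

**Step 2. Change of measure.** For either action $a$, Assumption 3 gives

$$
\sum_z\tfrac12\cdot2(2z-1)(2a-1)\,\mathbb P(A=a\mid z,s,u,x)=d(s,x).
$$

In the expectation defining $m_t$, no other factor depends on $Z_0,\dots,Z_t$. Summing these variables out in (1) gives

$$
m_t=\mathbb E^\pi(R_t\Lambda_t),\qquad\Lambda_t=\prod_{j=0}^t\frac{d(S_j,X_j)}{\widehat d_j(S_j)}.
$$

If $E_t\le1$, then $|\Lambda_t-1|\le e^{E_t}-1\le2E_t$. Otherwise $|\Lambda_t-1|\le\delta^{-t-1}\le\delta^{-t-1}E_t^2$. By (9),

$$
|m_t-\mathbb E^\pi R_t|\le C\big\{(t+1)^{3/2}\sqrt h+(t+1)^3\delta^{-t}h\big\}.\tag{10}
$$

Taking $h=0$ proves part (a).

**Step 3. Summation.** Let $\gamma\ge\sqrt\delta$, so that $\alpha\le1/2$. Take $h$ small enough that $\varepsilon=h\log^3(1/h)$ lies in $[h,1)$. Let $t_0$ be the least integer with $\delta^{t_0}\le\varepsilon$. Then

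$$
t_0^3h\le C\varepsilon,\qquad\gamma^{t_0}\le\varepsilon^\alpha,\qquad
\sum_{t<t_0}(\gamma/\delta)^t\le\frac{(\gamma/\delta)^{t_0-1}}{1-\sqrt\delta}\le C\varepsilon^{\alpha-1}.
$$

Equivalent models have the same $m_t$. Use (10) for $t<t_0$ and the bound $0\le R_t\le1$ afterwards. This gives

$$
w_{\mathcal P}(h)\le C\sqrt\varepsilon+C\varepsilon\cdot\varepsilon^{\alpha-1}+\varepsilon^\alpha\le C\varepsilon^\alpha.
$$

### D.2 Lower Bounds

**Step 1. Two models.** Write $\pi(s)$ for the deterministic target action. Fix $L\ge2$ and define $q$ by

$$
q=(1-q)\delta^L.\tag{11}
$$

Let $\xi_t$ be i.i.d. $\mathrm{Ber}(q)$ and set $X_t=\xi_{t-2L+2:t}$. Then $h(X)=H(q,1-q)\le q\log(e/q)$.

Let $D_t=1$ if $\xi_j=1$ for some $j\in[t-L+1,t]$, and let $D_t=\delta$ otherwise. The states are i.i.d. uniform. With $B_t=\mathbf 1\{A_t=\pi(S_t)\}$, actions are generated by

$$
\mathbb P(B_t=1\mid Z_t,S_t,U_t,X_t)=D_t\,\mathbf 1\{Z_t=\pi(S_t)\}.
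$$

Assumption 3 then holds with compliance $D_t$.

The latent state is $U_t=(N_t,R_{t-1})$, where the counter follows $N_{t+1}=(N_t+1)B_t\bmod L$. Call $t$ a *trigger* if $N_t=L-1$ and $B_t=1$. Writing $\tau=t-L+1$, this means that $N_\tau=0$ and $B_\tau=\dots=B_t=1$. Define

$$
\mathcal Q_\tau=\{\xi_{\tau+i}=0\text{ for all }0<|i|<L\},\qquad F_t=(1-2\xi_\tau)\mathbf 1_{\mathcal Q_\tau}.
$$

Note that $F_t$ is a function of $X_t$.

In model $M^\pm$, the reward at a trigger is Bernoulli with mean $(1\pm F_t)/2$. At all other times $R_t=R_{t-1}$. Counter resets and triggers occur infinitely often in the past, so these rules define two stationary models in $\mathcal P$.

**Step 2. Equivalence.** The process $(S,Z,A)$ has the same law in both models, and it determines the triggers. We claim that $\prod_{t\in\mathcal T}F_t$ has mean zero given this process, for every nonempty finite set $\mathcal T$ of triggers.

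Whether $t$ is a trigger is determined by the actions since the last time with $B=0$. It therefore suffices to fix the values of $(S,Z,A)$ on a finite window that forces every element of $\mathcal T$ to be a trigger.

Pick $t\in\mathcal T$ and condition on all $\xi_j$ with $j\ne\tau$. Triggers are at least $L$ apart, so no other factor of the product involves $\xi_\tau$. Off $\mathcal Q_\tau$, the product is zero. On $\mathcal Q_\tau$, changing $\xi_\tau$ from $0$ to $1$ changes $D_\tau,\dots,D_t$ from $\delta$ to $1$ and leaves every other $D_j$ unchanged.

Since $B_\tau=\dots=B_t=1$, the likelihood-weighted sum over $\xi_\tau$ is proportional to $(1-q)\delta^L-q$. This vanishes by (11), which proves the claim.

Now expand the product of the Bernoulli likelihoods of the rewards. By the claim, given $(S,Z,A)$, the rewards at triggers are independent fair coins in both models. Hence $M^+$ and $M^-$ are equivalent.

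**Step 3. The gap in value.** Under $\pi$, $B_t=1$ for all $t\ge0$. Until the first trigger, the rewards are determined by $(N_0,R_{-1})$, whose law is the same in both models. Each later reward is held for exactly $L$ steps. Thus

$$
\eta^\pi(M^+)-\eta^\pi(M^-)=(1-\gamma^L)\sum_{t\ge0}\gamma^ta_t,\qquad a_t=\mathbb E^\pi\big(F_t\mathbf 1\{t\text{ is a trigger}\}\big).
$$

Let $k=\max(0,-\tau)<L$ be the number of steps of $[\tau,t]$ that precede time $0$. The pair $(N_\tau,\mathbf 1_{\mathcal Q_\tau})$ is independent of $\xi_\tau$. Summing over $\xi_\tau$ gives

$$
a_t=2^{-k}\{(1-q)\delta^k-q\}\,\mathbb P^\pi(N_\tau=0,\ \mathcal Q_\tau)\ge0.
$$

For $\tau\ge0$ we have $N_\tau\equiv N_0+\tau\pmod L$, and hence

$$
a_t\ge(1-2q)\big\{\mathbb P(N_0\equiv-\tau\bmod L)-2Lq\big\}.
$$

Also $\mathbb P(N_0=0)\ge\mathbb P(B_{-1}=0)\ge1/2$. Keeping only $\tau=0,L,2L,\dots$ yields

$$
\eta^\pi(M^+)-\eta^\pi(M^-)\ge\gamma^{L-1}(1-2q)(\tfrac12-2Lq).\tag{12}
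$$

Grouping all $\tau\ge0$ into consecutive blocks of length $L$ yields

$$
\eta^\pi(M^+)-\eta^\pi(M^-)\ge\gamma^{2L-2}(1-2q)(1-2L^2q).\tag{13}
$$

**Step 4. Conclusion.** Let $L$ be the least integer with $\delta^L\le h/\{2\log(1/h)\}$. For $h$ below a threshold depending only on $\delta$, we have $L\ge2$ and $q\log(e/q)\le h$, and the right side of (12) is at least

$$
\frac{\gamma^{L-1}}4=\frac{(\delta^{L-1})^\alpha}4\ge\frac14\Big\{\frac h{2\log(1/h)}\Big\}^\alpha.
$$

This completes part (b).

For part (c), fix $h>0$. Every sufficiently large $L$ gives $h(X)\le h$. In (13), let $\gamma\to1$ and then $L\to\infty$. Since $L^2q\to0$ and $w_{\mathcal P}\le1$, the limit is one. ∎
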